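# Rate-Optimal Spectrum Estimation on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe one bipartite graph with independent edges and parts of sizes $n_1\ge n_2$. Its connectivity matrix $\mathbf M$ has rank at most $r$ and entries at most $p$. Suppose that $d=p\sqrt{n_1n_2}\ge1$ and that the graph is sparse in the sense that $(n_1/n_2)\,p\log(e/p)\le\log^{-8}r$, with $r\ge3$. We estimate $\|\mathbf M\|_{\rm F}^2$ with error of order $rd/\log^2r$, and we estimate the realized losses of a spectral estimator and of its singular subspaces to the same accuracy. When $n_1\asymp n_2$, we also estimate the whole vector of singular values with squared error of this order. No spectral gap or incoherence is assumed. These rates are minimax optimal when $r$ exceeds an absolute constant and either $r/\log^2r\le d/\log n_1$ or $r/\log r\le\sqrt d$. With Poisson edge counts, in contrast, $\|\mathbf M\|_{\rm F}^2$ can be estimated with error $O(d)$ at every rank.

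## 1 Introduction

Let $\mathbf A\in\{0,1\}^{n_1\times n_2}$ have independent entries

$$\mathbf A_{ij}\sim{\rm Ber}(\mathbf M_{ij}),\qquad \mathbf M\in\mathbf\Theta=\{\mathbf M\in[0,p]^{n_1\times n_2}:{\rm rank}(\mathbf M)\le r\},\tag{1}$$

where $n_1\ge n_2\ge r\ge1$ and $0<p\le1$. Write $d=p\sqrt{n_1n_2}$.

Zhou, Zhou, Li and Zhang [1] proved that the minimax rate for $\mathbf M$ in squared Frobenius norm is $n_1pr\wedge d^2$. They also obtained rates for the column space, in terms of a lower bound on $\sigma_r(\mathbf M)$. Two questions remain for anyone who uses these estimators. What are the singular values of $\mathbf M$? And how much of $\mathbf M$ do the estimated subspaces miss?

The second question requires an estimate of $Q=\|\mathbf M\|_{\rm F}^2$, which is the denominator of the proportion of explained variance. With Poisson entries this is easy: $\sum\mathbf A_{ij}(\mathbf A_{ij}-1)$ is unbiased for $Q$ and has variance at most $6d^2$. On a simple graph that statistic is zero. In fact the mean of every statistic is affine in each $\mathbf M_{ij}$, so no unbiased estimator exists.

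We answer both questions. For example, take $n_1=n_2=n$ large and $p=n^{-\alpha}$ with $0<\alpha<1$. For every $r$ between an absolute constant and $np$, the minimax rates are

$$|\hat Q-Q|\asymp\frac{npr}{\log^2r},\qquad \sum_{i=1}^r\big(\hat\sigma_i-\sigma_i(\mathbf M)\big)^2\asymp\frac{npr}{\log^2r}.$$

The second rate says that the spectrum can be recovered, in root mean square, at resolution $\sqrt{np}/\log r$. This is below the noise level $\sqrt{np}$ delivered by [1] and Weyl's inequality. The first rate says that $Q$, although a quadratic polynomial, behaves like a nonsmooth functional. Replacing Bernoulli edges by Poisson edges, a common simplification for sparse graphs, changes its rate by a factor of order at least $r/\log^2r$.

**Related work.** Non-backtracking methods recover the singular values above a Kesten–Stigum-type threshold, for delocalized matrices of small rank [2, 3]. Heteroskedastic PCA estimates subspaces whose singular values exceed the noise [4], and [5] gives confidence intervals for the subspace error in dense networks. Here any number of singular values may lie below the noise.

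Cycle statistics are used to estimate spectra in [6] for covariance matrices and in [7] for partially observed matrices. The difficulty of seeing each entry only once appears in [8] for confidence sets, and in [9] for two-sample tests without a rank constraint. To our knowledge, the minimax rates for $Q$ and for the singular values over $\mathbf\Theta$ were not known.

Our proofs borrow several ideas:

- splitting the edges of a graph [10];
- higher-order expansion around a pilot estimator [11];
- bias removal by complex noise [12];
- reading an unknown variance from a characteristic function at high frequency [13];
- moment matching [14, 15], and second moment bounds for one spike [16].

The upper bound rests on a complex multiplier that makes a spectral function affine in every edge, without knowledge of the variances. The lower bound rests on the observation that a simple graph is blind to the second moment of the amplitude of a random spike.

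**Notation.** The relations $\lesssim$ and $\asymp$ hide absolute constants, and $C$ denotes such a constant. The symbol $\circ$ is the entrywise product, and $[x]_0^b=(x\vee0)\wedge b$. Singular values are in decreasing order, padded with zeros, and $\sigma_i=\sigma_i(\mathbf M)$. Put

$$a=\sqrt{n_1/n_2},\qquad \rho=a^2p\log(e/p),\qquad \varepsilon=\log^{-2}(2r)+\rho^{1/4}.$$

Thus $n_1p=ad$. If $n_1=n_2$, then $\rho\le1$ for every $p$.

## 2 Estimation of the Frobenius Norm and the Loss

For a complex matrix $\mathbf X$, define the symmetric dilation, without conjugation, and an entire function of $\mathbf X$:

$$\mathbf X^\dagger=\begin{pmatrix}0&\mathbf X\\ \mathbf X^\top&0\end{pmatrix},\qquad F_t(\mathbf X)={\rm tr}\big(\mathbf I-e^{{\rm i}t\mathbf X^\dagger}\big)={\rm tr}\big(\mathbf I-\cos t\mathbf X^\dagger\big).$$

For real $\mathbf X$ we have $F_t(\mathbf X)=2\sum_i(1-\cos t\sigma_i(\mathbf X))$. In particular $0\le F_t(\mathbf M)\le4r$.

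Let $\boldsymbol\xi$ have i.i.d. entries $2e^{{\rm i}\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then

$$\mathbb E\xi_{ij}=1,\qquad \mathbb E\xi_{ij}^k=0\quad(k\ge2).\tag{2}$$

With an absolute constant $c_0\in(0,1]$, fixed in the proof of Lemma 2, set

$$L=c_0\min\{\log(2r),\rho^{-1/8}\},\qquad T=L/\sqrt d.$$

Our pilot is the regularized hard thresholding estimator of [1]. We use the following fact from [1, Theorem 1 and its proof], which rests on [17, Theorem 2.1]. Under (1) with $n_1p\ge1$, this estimator has rank at most $r\wedge n_2p$, and its operator norm error is $\lesssim\sqrt{n_1p}$ with probability at least $1-n_1^{-1}$.

**Algorithm 1.** The input is $\mathbf A$, $p$ and $r$.

1. Keep each edge of $\mathbf A$ independently with probability $1/2$, and call the result $\mathbf B$.
2. Let $\tilde{\mathbf M}$ be twice the pilot estimator computed from $\mathbf B$. Let $\hat{\mathbf U},\hat{\mathbf V}$ be orthonormal bases of its column and row spaces, and let $\hat{\mathbf M}_{ij}=[\tilde{\mathbf M}_{ij}]_0^p$.
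3. Set $\mathbf Y_{ij}=(2-\hat{\mathbf M}_{ij})(\mathbf A_{ij}-\mathbf B_{ij})-\hat{\mathbf M}_{ij}(1-\mathbf B_{ij})$ and $\mathbf C=\hat{\mathbf U}^\top(\hat{\mathbf M}+\mathbf Y)\hat{\mathbf V}$.
4. Set $\hat F_t=\mathbb E_{\boldsymbol\xi}F_t(\hat{\mathbf M}+\boldsymbol\xi\circ\mathbf Y)$, which is real.
5. Output
$$\hat{\mathcal L}_1=-\hat F_T/T^2,\qquad \hat Q=\|\hat{\mathbf M}\|_{\rm F}^2+2\langle\hat{\mathbf M},\mathbf Y\rangle+\hat{\mathcal L}_1,\qquad \hat{\mathcal L}_2=\hat Q-\|\mathbf C\|_{\rm F}^2.$$

The outputs $\hat{\mathcal L}_1$ and $\hat{\mathcal L}_2$ estimate the realized losses

$$\mathcal L_1=\|\hat{\mathbf M}-\mathbf M\|_{\rm F}^2,\qquad \mathcal L_2=\|\mathbf M-\hat{\mathbf U}\hat{\mathbf U}^\top\mathbf M\hat{\mathbf V}\hat{\mathbf V}^\top\|_{\rm F}^2.$$

The method works because $\hat F_t\approx F_t(\mathbf M)-t^2\mathcal L_1$ up to frequency $T$. The first term stays bounded, so the second can be read off at $t=T$.

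**Theorem 1.** *Suppose $d\ge1$ and $\rho\le1$. For all $\mathbf M\in\mathbf\Theta$ and $\delta\in(0,1)$, with probability at least $1-\delta-2n_1^{-1}$,*

$$|\hat Q-Q|+|\hat{\mathcal L}_1-\mathcal L_1|+|\hat{\mathcal L}_2-\mathcal L_2|\lesssim\delta^{-1}\,rd\,\varepsilon.$$

The worst-case bound on the two losses is of order $n_1pr=ard$. Theorem 1 determines them to within a fraction $\varepsilon/a$ of that bound.

## 3 Estimation of the Singular Values

Let $k$ be the probability density proportional to $(\sin(x/4)/x)^4$. Its characteristic function $\varphi$ vanishes outside $[-1,1]$. Put $R=L\sqrt d$. We recover the spectrum below $R$ by Fourier inversion, and the spectrum above $R$ from $\mathbf C$.

**Algorithm 2.**

1. Run Algorithm 1, and for $x\ge0$ set
$$\hat H(x)=r-\frac1\pi\int_0^T\big(2r-\hat F_t-t^2\hat{\mathcal L}_1\big)\,\varphi(t/T)\,\frac{\sin tx}{t}\,dt.$$
2. For $i=1,\dots,r$, output
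$$\hat\sigma_i=\int_0^R[\hat H(x)-i+1]_0^1\,dx+(\sigma_i(\mathbf C)-R)_+.$$

**Theorem 2.** *Suppose $d\ge1$ and $\rho\le1$. For all $\mathbf M\in\mathbf\Theta$ and $\delta\in(0,1)$, with probability at least $1-\delta-2n_1^{-1}$,*

$$\sum_{i=1}^r(\hat\sigma_i-\sigma_i)^2\lesssim\delta^{-1}\,\frac{n_1}{n_2}\,rd\,\varepsilon.$$

## 4 Minimax Lower Bounds

**Theorem 3.** *There are absolute constants $c,r_0>0$ with the following property. Suppose $r\ge r_0$ and*

$$\frac r{\log^2r}\le\frac d{\log n_1}\qquad\text{or}\qquad\frac r{\log r}\le\sqrt d.\tag{3}$$

*Let $\psi=c\,r\,(d/\log^2r+n_1p^2)$. Then, with infima over all randomized estimators,*

$$\inf_{\check Q}\sup_{\mathbf M\in\mathbf\Theta}\mathbb P\big(|\check Q-Q|\ge\psi\big)\ge\frac14,\qquad \inf_{\check\sigma}\sup_{\mathbf M\in\mathbf\Theta}\mathbb P\Big(\sum_{i\le r}(\check\sigma_i-\sigma_i)^2\ge\psi\Big)\ge\frac14.$$

The term $n_1p^2$ shows that some sparsity is necessary for the logarithmic gain.

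**Corollary 1.** *Suppose that $r$ exceeds an absolute constant, that (3) holds, and that $\rho\le\log^{-8}r$. Then $rd/\log^2r$ is the minimax rate in probability for estimating each of $Q$, $\mathcal L_1$ and $\mathcal L_2$ from $(\mathbf A,\mathbf B)$. If $n_1\asymp n_2$, it is also the minimax rate for the singular values in squared Euclidean norm.*

## 5 Discussion

If $d\ge\exp(\sqrt{\log n_1})$, condition (3) holds for all $r_0\le r\le d$. Its second alternative does not involve $n_1$, so it also applies to graphs of bounded average degree.

Three cases remain open: ranks outside (3), the exact rate when $\rho>\log^{-8}r$, and the singular value rate when $n_1/n_2\to\infty$. Condition (3) serves to keep the entries of our prior inside $[0,p]$, and we do not know whether it can be removed.

## A Proof of Theorem 1

In Sections A and B we use $L\gtrsim1$, $L^{-2}\asymp\varepsilon$ and $pa^2\le\rho\le L^{-8}$. Write $\mathbb E'$ for expectation given $\mathbf B$. Define

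$$\boldsymbol\Delta=\mathbf M-\hat{\mathbf M},\qquad \kappa_{ij}=\frac{2(1-\mathbf B_{ij})}{2-\mathbf M_{ij}},\qquad \boldsymbol\Gamma=\boldsymbol\kappa\circ\boldsymbol\Delta,\qquad \mathbf W=\boldsymbol\Gamma-\boldsymbol\Delta,$$

and let $\mathbf N=\hat{\mathbf M}+\boldsymbol\Gamma=\mathbf M+\mathbf W$. The $\kappa_{ij}$ are independent with mean one, and $|\kappa_{ij}-1|\le1\wedge(\mathbf B_{ij}+p)$. The entries of $\boldsymbol\Gamma$ and $\mathbf N$ are at most $2p$ in absolute value.

Given $\mathbf B$, the variables $\mathbf A_{ij}-\mathbf B_{ij}$ are independent Bernoulli variables with means $(1-\mathbf B_{ij})\mathbf M_{ij}/(2-\mathbf M_{ij})$. Hence the entries of $\mathbf Y$ are conditionally independent, with

$$\mathbb E'\mathbf Y=\boldsymbol\Gamma,\qquad {\rm Var}(\mathbf Y_{ij}\mid\mathbf B)\le4p.\tag{4}$$

The matrix $\mathbf W$ measures the dependence between the two halves of the graph. We first show that it is small.

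**Lemma 1.** *There is an event $\mathcal E$, determined by $\mathbf B$ and of probability at least $1-2n_1^{-1}$, on which*

*(a) $\|\tilde{\mathbf M}-\mathbf M\|_{\rm op}^2\lesssim ad$ and $\|\tilde{\mathbf M}-\mathbf M\|_{\rm F}^2+\|\boldsymbol\Gamma\|_{\rm F}^2\lesssim ard$;*

*(b) $\|\mathbf W\|_{\rm F}^2+\big|\|\boldsymbol\Gamma\|_{\rm F}^2-\mathcal L_1\big|\lesssim\rho rd/a$;*

*(c) $|\langle\mathbf M,\mathbf W\rangle|\lesssim\sqrt\rho\,rd$.*

*Proof.* The graph $\mathbf B$ follows (1) with matrix $\mathbf M/2$. Also $|\boldsymbol\Delta_{ij}|\le|\tilde{\mathbf M}_{ij}-\mathbf M_{ij}|\wedge p$. So the pilot guarantee gives (a) with probability at least $1-n_1^{-1}$. On that event $\tilde{\mathbf M}-\mathbf M$ lies in

$$\mathcal K=\{\mathbf X:{\rm rank}(\mathbf X)\le2r,\ \|\mathbf X\|_{\rm F}\le b\},\qquad b^2=Cn_1pr.$$

For $0<u\le1$, the set $\mathcal K$ has a Frobenius $ub$-net of log-cardinality $\lesssim n_1r\log(e/u)$ [18, Lemma 3.1].

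For (b), let $g(\mathbf X)^2=\sum\mathbf B_{ij}(\mathbf X_{ij}^2\wedge p^2)$. For fixed $\mathbf X\in\mathcal K$, the variable $g(\mathbf X)^2/p^2$ is a sum of independent $[0,1]$-valued terms, with mean at most $b^2/p$. It therefore exceeds $2b^2/p+v$ with probability at most $e^{-v}$.

Take a union bound over a $\sqrt p\,b$-net, and use that $g$ is 1-Lipschitz. With probability at least $1-(2n_1)^{-1}$,

$$\sup_{\mathcal K}g^2\lesssim p^2n_1r\log(e/p)=\rho rd/a.$$

Consequently $\sum\boldsymbol\Delta_{ij}^2|\kappa_{ij}-1|\le\sup_{\mathcal K}g^2+pb^2\lesssim\rho rd/a$. This gives (b), since $(\kappa-1)^2\le|\kappa-1|$ and $|\kappa^2-1|\le3|\kappa-1|$ for $\kappa\in[0,2]$.

For (c), note that $\langle\mathbf M,\mathbf W\rangle$ is the value at $\mathbf X=\tilde{\mathbf M}-\mathbf M$ of the process

$$\sum_{i,j}\mathbf M_{ij}(\kappa_{ij}-1)\big(\mathbf M_{ij}-[\mathbf M_{ij}+\mathbf X_{ij}]_0^p\big).$$

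The process vanishes at $0$. By Hoeffding's inequality, its increments are sub-Gaussian with parameter $\lesssim p\|\mathbf X-\mathbf X'\|_{\rm F}$. Dudley's inequality [19, Theorem 8.1.6] bounds its absolute value on $\mathcal K$ by $Cpb\sqrt{n_1r}\lesssim\sqrt\rho\,rd$, with probability at least $1-(2n_1)^{-1}$. □

The next lemma is the main step.

**Lemma 2.** *Let $e(t)=\hat F_t-F_t(\mathbf M)+t^2\mathcal L_1$. On $\mathcal E$, for all $0<t\le T$,*

$$\mathbb E'e(t)^2\lesssim t^2r^2d/L^8.$$

*Proof.* Fix $\mathbf B$ in $\mathcal E$, and let $\Phi(\mathbf y)=\mathbb E_{\boldsymbol\xi}F_t(\hat{\mathbf M}+\boldsymbol\xi\circ\mathbf y)$. By (2), averaging removes every monomial of the power series in which some $\mathbf y_{ij}$ has degree two or more. So $\Phi$ is a real polynomial that is affine in each entry. Since $\hat F_t=\Phi(\mathbf Y)$, (4) gives $\mathbb E'\hat F_t=\Phi(\boldsymbol\Gamma)$.

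We will use the bound

$$\|e^{{\rm i}s\mathbf X^\dagger}\|_{\rm op}\le e^{s\|{\rm Im}\,\mathbf X\|_{\rm op}},\qquad s\ge0.\tag{5}$$

It holds because the Hermitian part of ${\rm i}\mathbf X^\dagger$ is $-({\rm Im}\,\mathbf X)^\dagger$.

**For the bias.** We have $\Phi(\boldsymbol\Gamma)=\mathbb E_{\boldsymbol\xi}F_t(\mathbf N+\mathbf G)$, where $\mathbf G_{ij}=(\xi_{ij}-1)\boldsymbol\Gamma_{ij}$. These entries are independent and centered, and they satisfy

$$\mathbb E\mathbf G_{ij}^2=-\boldsymbol\Gamma_{ij}^2,\qquad|\mathbf G_{ij}|\le3|\boldsymbol\Gamma_{ij}|\le6p.$$

Let $\mathbf P_s=e^{{\rm i}st\mathbf N^\dagger}$, a symmetric unitary matrix. Iterating Duhamel's formula gives

$$F_t(\mathbf N+\mathbf G)=F_t(\mathbf N)+D_1+D_2+D_3+D_4,$$

$$D_m=-({\rm i}t)^m\int{\rm tr}\big(\mathbf P_{s_0}\mathbf G^\dagger\mathbf P_{s_1}\cdots\mathbf G^\dagger\mathbf P_{s_m}\big)\,ds.$$

The integral is over the simplex $s_0+\dots+s_m=1$, of volume $1/m!$. In $D_4$ the last factor is replaced by $e^{{\rm i}s_4t(\mathbf N+\mathbf G)^\dagger}$.

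Clearly $\mathbb ED_1=0$. In $\mathbb ED_2$ and $\mathbb ED_3$, only terms that use a single entry of $\mathbf G$ survive. Fix the entry $(i,j)$, and put $l=n_1+j$ and $\mathbf E=\mathbf e_i\mathbf e_l^\top+\mathbf e_l\mathbf e_i^\top$. For $\mathbf P=\mathbf P_s$ and $\mathbf P'=\mathbf P_{1-s}$,

$${\rm tr}(\mathbf E\mathbf P\mathbf E\mathbf P')=\mathbf P_{ii}\mathbf P'_{ll}+\mathbf P_{ll}\mathbf P'_{ii}+2\mathbf P_{il}\mathbf P'_{il}.$$

The columns of $\mathbf N^\dagger$ have squared norm at most $4n_1p^2$, and its odd powers have zero diagonal. Hence the diagonal entries of $\mathbf P_s$ are within $2t^2n_1p^2$ of one, and its other entries have modulus at most $2tp\sqrt{n_1}$. The trace above is therefore $2+O(t^2n_1p^2)$. It follows that

$$\big|\mathbb ED_2+t^2\|\boldsymbol\Gamma\|_{\rm F}^2\big|\lesssim t^4n_1p^2\|\boldsymbol\Gamma\|_{\rm F}^2.$$

Since $\mathbf E$ has rank two and norm one, we also have

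$$|\mathbb ED_3|\lesssim t^3\sum|\boldsymbol\Gamma_{ij}|^3\lesssim t^3p\|\boldsymbol\Gamma\|_{\rm F}^2.$$

By Hölder's inequality and (5), $|D_4|\lesssim t^4\|\mathbf G\|_{\rm F}^2\|\mathbf G\|_{\rm op}^2e^{t\|\mathbf G\|_{\rm op}}$. The variable $\|\mathbf G\|_{\rm op}/(p\sqrt{n_1})$ has bounded sub-Gaussian norm [19, Theorem 4.4.5], and $tp\sqrt{n_1}\le L\sqrt\rho\le1$. Thus $\mathbb E|D_4|\lesssim t^4n_1p^2\|\boldsymbol\Gamma\|_{\rm F}^2$.

It remains to pass from $\mathbf N$ to $\mathbf M$. Mirsky's inequality gives $\sum_i(\sigma_i(\mathbf N)-\sigma_i)^2\le\|\mathbf W\|_{\rm F}^2$. Using $|\cos x-\cos y|\le|x-y|$ for $i\le r$, and $1-\cos x\le x^2/2$ for $i>r$, we obtain

$$|F_t(\mathbf N)-F_t(\mathbf M)|\le2t\sqrt r\|\mathbf W\|_{\rm F}+t^2\|\mathbf W\|_{\rm F}^2.$$

Combine these bounds with Lemma 1, $t\le L/\sqrt d$ and $d\ge1$. The result is

$$|\mathbb E'e(t)|\lesssim tr\sqrt d\,\big(\sqrt\rho+L^3\rho\big)\lesssim tr\sqrt d/L^4.\tag{6}$$

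**For the variance.** Let $\mathbf Z$ have i.i.d. entries uniform on $\{\pm2\sqrt p\}$. Expand $\Phi$ around $\boldsymbol\Gamma$, indexing its monomials by sets $I$ of entries. By (4) and orthogonality,

$${\rm Var}(\hat F_t\mid\mathbf B)\le\sum_{I\ne\emptyset}(\partial_I\Phi(\boldsymbol\Gamma))^2(4p)^{|I|}\le4p\,\mathbb E\|\nabla\Phi(\boldsymbol\Gamma+\mathbf Z)\|_{\rm F}^2\le16p\,\mathbb E\|\nabla F_t(\mathbf X)\|_{\rm F}^2.\tag{7}$$

Here $\mathbf X=\mathbf N+\boldsymbol\Xi$ and $\boldsymbol\Xi=\mathbf G+\boldsymbol\xi\circ\mathbf Z$. The entries of $\boldsymbol\Xi$ are independent, centered and bounded by $10\sqrt p$, and $\mathbb E\boldsymbol\Xi_{ij}^2=-\boldsymbol\Gamma_{ij}^2$.

Differentiating the power series gives

$$\nabla F_t(\mathbf X)=2t\,\mathbf X\mathbf S,\qquad \mathbf S=\int_0^t\cos\big(s\sqrt{\mathbf X^\top\mathbf X}\big)\,ds,$$

where the cosine is a power series in $\mathbf X^\top\mathbf X$.

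To bound $\mathbf X\mathbf S$, we replace $\mathbf X$ by a matrix with the same Gram matrix and a smaller imaginary part. Choose a real orthogonal matrix $(\mathbf O_1,\mathbf O_2)$ such that $\mathbf O_1$ has $n_2$ columns and $\mathbf O_2^\top\mathbf N=0$. Put $\boldsymbol\Xi_m=\mathbf O_m^\top\boldsymbol\Xi$.

The matrix $\boldsymbol\Xi_2^\top\boldsymbol\Xi_2=\boldsymbol\Xi^\top\boldsymbol\Xi-\boldsymbol\Xi_1^\top\boldsymbol\Xi_1$ is complex symmetric. By the Takagi factorization it equals $\mathbf J^\top\mathbf J$, with $\|\mathbf J\|_{\rm op}^2=\|\boldsymbol\Xi_2^\top\boldsymbol\Xi_2\|_{\rm op}$. Let $\mathbf X'$ be $\mathbf O_1^\top\mathbf X$ stacked on $\mathbf J$. Then $\mathbf X'^\top\mathbf X'=\mathbf X^\top\mathbf X$, and

$$\|{\rm Im}\,\mathbf X'\|_{\rm op}\le\zeta:=2\|\boldsymbol\Xi_1\|_{\rm op}+\|\boldsymbol\Xi^\top\boldsymbol\Xi\|_{\rm op}^{1/2}.$$

The matrices $\cos(s\sqrt{\mathbf X^\top\mathbf X})$ and ${\rm i}\mathbf X'\mathbf S$ are blocks of $e^{{\rm i}s\mathbf X'^\dagger}$ and $e^{{\rm i}t\mathbf X'^\dagger}$ respectively. So (5) gives $\|\mathbf S\|_{\rm op}\le te^{t\zeta}$ and $\|\mathbf O_1^\top\mathbf X\mathbf S\|_{\rm op}\le e^{t\zeta}$. Since $\mathbf O_2^\top\mathbf X\mathbf S=\boldsymbol\Xi_2\mathbf S$,

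$$\|\nabla F_t(\mathbf X)\|_{\rm F}^2\le4t^2n_2\big(1+t\|\boldsymbol\Xi\|_{\rm op}\big)^2e^{2t\zeta}.\tag{8}$$

For $u\ge1$, with probability at least $1-Ce^{-n_2u^2}$,

$$\|\boldsymbol\Xi\|_{\rm op}\lesssim u\sqrt{n_1p},\qquad\|\boldsymbol\Xi_1\|_{\rm op}\lesssim u\sqrt{n_2p},\qquad\|\boldsymbol\Xi^\top\boldsymbol\Xi-\mathbb E\boldsymbol\Xi^\top\boldsymbol\Xi\|_{\rm op}\lesssim u^2d.$$

These follow from union bounds over $1/4$-nets of the real unit spheres, applied to real and imaginary parts. The first two use Hoeffding's inequality. The third uses Bernstein's inequality, because each bilinear form is a sum of $n_1$ independent terms of sub-exponential norm $\lesssim p$.

Moreover, $\mathbb E\boldsymbol\Xi^\top\boldsymbol\Xi$ is diagonal with norm at most $4n_1p^2\le4d$. Hence $t\zeta\lesssim Lu$ on the same event. Integrate (8) over $u$, using $L\le n_2$, and insert the result in (7):

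$${\rm Var}(\hat F_t\mid\mathbf B)\lesssim t^2n_2p\,(1+t^2n_1p)\,e^{CL}\lesssim t^2d\,e^{C_1L}.$$

The constant $C_1\ge1$ does not depend on $c_0$. Take $c_0=1/C_1$. Then $e^{C_1L}\le2r\lesssim r^2/L^8$. Together with (6), this proves the lemma. □

We can now prove Theorem 1. All the following bounds hold on $\mathcal E$.

**For the loss $\mathcal L_1$.** We have $\hat{\mathcal L}_1-\mathcal L_1=-(F_T(\mathbf M)+e(T))/T^2$. By Lemma 2 and $0\le F_T(\mathbf M)\le4r$,

$$\mathbb E'|\hat{\mathcal L}_1-\mathcal L_1|\lesssim rd/L^2.\tag{9}$$

**For the Frobenius norm.** Expanding both sides of $\|\hat{\mathbf M}+\boldsymbol\Gamma\|_{\rm F}^2=\|\mathbf M+\mathbf W\|_{\rm F}^2$ gives

$$\|\hat{\mathbf M}\|_{\rm F}^2+2\langle\hat{\mathbf M},\mathbf Y\rangle+\mathcal L_1-Q=2\langle\hat{\mathbf M},\mathbf Y-\boldsymbol\Gamma\rangle+2\langle\mathbf M,\mathbf W\rangle+\|\mathbf W\|_{\rm F}^2+\mathcal L_1-\|\boldsymbol\Gamma\|_{\rm F}^2.$$

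By (4), $\|\hat{\mathbf M}\|_{\rm F}\le d$ and Lemma 1,

$$\mathbb E'\big|\|\hat{\mathbf M}\|_{\rm F}^2+2\langle\hat{\mathbf M},\mathbf Y\rangle+\mathcal L_1-Q\big|\lesssim\sqrt\rho\,rd.\tag{10}$$

**For the loss $\mathcal L_2$.** Let $\mathbf M_1=\hat{\mathbf U}\hat{\mathbf U}^\top\mathbf M\hat{\mathbf V}\hat{\mathbf V}^\top$. This is the orthogonal projection of $\mathbf M$ onto a linear space that contains $\tilde{\mathbf M}$. Hence $\mathcal L_2=Q-\|\mathbf M_1\|_{\rm F}^2$ and $\|\mathbf M-\mathbf M_1\|_{\rm F}^2\lesssim ard$.

Since ${\rm rank}(\tilde{\mathbf M})\le r\wedge d$,

$$\mathbb E'\|\mathbf C-\hat{\mathbf U}^\top\mathbf M\hat{\mathbf V}\|_{\rm F}^2\le\|\mathbf W\|_{\rm F}^2+4prd\lesssim\rho rd.\tag{11}$$

The cross term in $\|\mathbf C\|_{\rm F}^2-\|\mathbf M_1\|_{\rm F}^2$ is twice

$$\langle\mathbf M,\mathbf W\rangle+\langle\mathbf M_1-\mathbf M,\mathbf W\rangle+\langle\mathbf M_1,\mathbf Y-\boldsymbol\Gamma\rangle.$$

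Each summand has conditional absolute mean $\lesssim\sqrt\rho\,rd$, by Lemma 1(c), Lemma 1(b) and (4) respectively. Therefore

$$\mathbb E'\big|\|\mathbf C\|_{\rm F}^2+\mathcal L_2-Q\big|\lesssim\sqrt\rho\,rd.\tag{12}$$

Theorem 1 follows from (9), (10), (12) and Markov's inequality. □

## B Proof of Theorem 2

We work on $\mathcal E$, and we split $\sigma_i=(\sigma_i-R)_++\sigma_i\wedge R$.

**For the part above $R$.** Let $m_i=\sigma_i(\mathbf M_1)\le\sigma_i$. Both $(\mathbf I-\hat{\mathbf U}\hat{\mathbf U}^\top)\mathbf M$ and $\mathbf M(\mathbf I-\hat{\mathbf V}\hat{\mathbf V}^\top)$ have operator norm at most $\|\mathbf M-\tilde{\mathbf M}\|_{\rm op}$. Applying Weyl's inequality to the Gram matrices, once for each projection, gives $\sigma_i^2-m_i^2\lesssim ad$. Hence

$$0\le(\sigma_i-R)_+-(m_i-R)_+\lesssim ad/R.$$

By Mirsky's inequality and (11),

$$\mathbb E'\sum_{i\le r}\big((\sigma_i(\mathbf C)-R)_+-(\sigma_i-R)_+\big)^2\lesssim a^2rd/L^2.\tag{13}$$

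**For the part below $R$.** Let $\omega$ have density $k$, so that $\mathbb E\omega^2<\infty$. Fourier inversion gives

$$H(x):=\sum_{i\le r}\mathbb P(|\sigma_i+\omega/T|>x)=r-\frac1\pi\int_0^T\big(2r-F_t(\mathbf M)\big)\varphi(t/T)\frac{\sin tx}t\,dt.$$

Put $s_i=\int_0^R[H(x)-i+1]_0^1\,dx$, and define $\hat s_i$ in the same way from $\hat H$.

Let $\nu$ be the sum over $i\le r$ of the laws of $|\sigma_i+\omega/T|\wedge R$, and let $q$ be its decreasing quantile function on $(0,r)$. By Fubini's theorem, $s_i=\int_{i-1}^iq$. The monotone coupling minimizes quadratic cost, so Jensen's inequality gives

$$\sum_{i\le r}(s_i-\sigma_i\wedge R)^2\le\sum_{i\le r}\int_{i-1}^i(q-\sigma_i\wedge R)^2\le\frac{r\,\mathbb E\omega^2}{T^2}\lesssim\frac{rd}{L^2}.\tag{14}$$

Next let $h_i=\big|[\hat H-i+1]_0^1-[H-i+1]_0^1\big|$. Then $0\le h_i\le1$ and $\sum_ih_i\le|\hat H-H|$. Also

$$\Big(\int_0^Rh_i\Big)^2=2\int_0^Rh_i(x)\int_0^xh_i(y)\,dy\,dx\le2\int_0^Rx\,h_i(x)\,dx.$$

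It follows that $\sum_i(\hat s_i-s_i)^2\le2\int_0^Rx|\hat H-H|\,dx$.

With $k_T(x)=Tk(Tx)$, we have

$$\hat H-H=g-(\hat{\mathcal L}_1-\mathcal L_1)\,k_T',\qquad g(x)=\frac1\pi\int_0^T\frac{e(t)}t\varphi(t/T)\sin tx\,dt.$$

The integral $\int_0^\infty x|k_T'(x)|\,dx$ is a finite constant that does not depend on $T$. By the Cauchy–Schwarz inequality, Plancherel's identity and Lemma 2,

$$\mathbb E'\int_0^Rx|g(x)|\,dx\lesssim R^{3/2}\Big(\int_0^T\frac{\mathbb E'e(t)^2}{t^2}\,dt\Big)^{1/2}\lesssim R^{3/2}T^{1/2}\,\frac{r\sqrt d}{L^4}=\frac{rd}{L^2}.$$

Together with (9), this gives $\mathbb E'\sum_i(\hat s_i-s_i)^2\lesssim rd/L^2$. Combining it with (13), (14) and Markov's inequality completes the proof. □

## C Proof of Theorem 3 and Corollary 1

We first construct two laws whose low even moments agree, except for the second.

**Lemma 3.** *For every integer $K\ge1$ there are laws $\pi_+,\pi_-$ on $[0,1]$ such that, with $\mu_\pm=\mathbb E_\pm x^2$,*

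*(a) $\mathbb E_+x^{2l}=\mathbb E_-x^{2l}$ for $2\le l\le2K$;*

*(b) $\mu_+-\mu_-=1/(64K^2)$ and $\mu_\pm\le K^{-2}$.*

*Proof.* Let $m=4K$, and let $\theta_j=j\pi/m$ for $-m\le j<m$. Every trigonometric polynomial $h$ of degree less than $m$ satisfies

$$\sum_j(-1)^jh(\theta_j)=0.\tag{15}$$

Let $y(\theta)=\sin^2(\theta/2)$, and let $f(\theta)=\sin^2(K\theta/2)/(K^2y(\theta))$. This is the Fejér kernel, which has degree $K-1$ and satisfies $f(0)=1$. For $j\ne0$ we have $y_j:=y(\theta_j)\ge j^2/m^2$ and $0\le f(\theta_j)\le1\wedge16j^{-2}$. Define

$$w_j=\frac{(-1)^{j+1}f(\theta_j)}{4m^2y_j},\qquad j\ne0.$$

Then $\sum|w_j|\le\pi^2/12<1$ and $\sum|w_j|y_j\le K^{-2}$.

Apply (15) to $h=fy^{l-1}$. This gives $\sum w_jy_j=1/(4m^2)$, and $\sum w_jy_j^l=0$ for $2\le l\le2K$. Let $\pi_\pm$ put mass $(\pm w_j)\vee0$ at $\sqrt{y_j}$ for each $j\ne0$, and the remaining mass at $0$. □

**The priors.** Let $K=\lceil\log r\rceil$, $\gamma=1/20$ and $\lambda=\gamma p/\sqrt d$. Let $s=\lfloor c_1r\rfloor$, where the absolute constant $c_1\le1/2$ is chosen below. For large $r_0$, condition (3) implies $d\ge1$. Define

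$$\mathbf M=\frac p2\mathbf 1_{n_1\times n_2}+\lambda\sum_{l=1}^sx_l\mathbf u_l\mathbf v_l^\top.\tag{16}$$

The vectors $\mathbf u_l,\mathbf v_l$ have i.i.d. Rademacher entries, the $x_l$ are i.i.d. from $\pi_\pm$, and all these variables are independent. The rank of $\mathbf M$ is at most $r$. Let $\mathbb P_\pm$ be the resulting law of $\mathbf A$, where entries of $\mathbf M$ outside $[0,p]$ are clipped before sampling.

**Bounded entries.** Consider (16) with at most $s$ spikes, each amplitude having either of the two laws. We claim that

$$\mathbb P\big(\mathbf M\notin[p/4,3p/4]^{n_1\times n_2}\big)\le3r^{-2}.\tag{17}$$

Since $x_l\in[0,1]$, Chernoff's bound gives

$$\mathbb P\Big(\sum x_l^2>3r/K^2\Big)\le e^{-r/K^2},\qquad\mathbb P\Big(\sum x_l>3r/K\Big)\le e^{-r/K}.$$

Both bounds are at most $r^{-2}$ for large $r$.

Under the second alternative in (3), $\sum x_l\le3r/K$ implies $\lambda\sum x_l\le3\gamma p<p/4$.

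Under the first alternative, condition on amplitudes with $\sum x_l^2\le3r/K^2$. By Hoeffding's inequality, a given entry leaves $[p/4,3p/4]$ with probability at most

$$2\exp\big(-dK^2/(96\gamma^2r)\big)\le2n_1^{-4}.$$

A union bound proves (17).

**Total variation.** We change the laws of the amplitudes from $\pi_-$ to $\pi_+$ one at a time. At each step, condition on the sum $\mathbf M^0$ of the constant matrix and the other spikes, and suppose that its entries lie in $[p/4,3p/4]$. The remaining spike then causes no clipping.

Under $\mathbb P_{\mathbf M^0}$, the variables

$$\chi_{ij}=\frac{\mathbf A_{ij}-\mathbf M^0_{ij}}{\mathbf M^0_{ij}(1-\mathbf M^0_{ij})}$$

are independent and centered, with variance at most $16/p$. After averaging over the remaining spike, the likelihood ratio with respect to $\mathbb P_{\mathbf M^0}$ is

$$\Lambda_\pm=\mathbb E_\pm\prod_{i,j}(1+\lambda xu_iv_j\chi_{ij})=\sum_{I\text{ even}}\lambda^{|I|}\,\mathbb E_\pm x^{|I|}\prod_{(i,j)\in I}\chi_{ij}.$$

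The sum is over edge sets $I$ in which every vertex has even degree. Such a set has even size, because the graph is bipartite. It cannot have size two, because there are no multiple edges. So the unmatched second moment never appears, and by Lemma 3(a) all terms with $|I|\le4K$ cancel in $\Lambda_+-\Lambda_-$.

Put $\beta=16\lambda^2/p=16\gamma^2/\sqrt{n_1n_2}$. By orthogonality,

$$\mathbb E_{\mathbf M^0}(\Lambda_+-\Lambda_-)^2\le2^{-4K}\sum_{I\text{ even}}(2\beta)^{|I|}=2^{-4K}\,\mathbb E\prod_{i,j}(1+2\beta u_iv_j).$$

The last expectation is at most

$$\mathbb E\exp\Big(2\beta\sum_iu_i\sum_jv_j\Big)\le(1-4\beta^2n_1n_2)^{-1/2}\le2,$$

where we bounded the two Rademacher moment generating functions by Gaussian ones. By (17), one step therefore changes the law of $\mathbf A$ by at most $4^{-K}+3r^{-2}$ in total variation. For large $r_0$,

$${\rm TV}(\mathbb P_+,\mathbb P_-)\le r(4^{-K}+3r^{-2})\le0.1.\tag{18}$$

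**Separation.** Let $\mathbf U=(\mathbf 1,\mathbf u_1,\dots,\mathbf u_s)/\sqrt{n_1}$ and $\mathbf V=(\mathbf 1,\mathbf v_1,\dots,\mathbf v_s)/\sqrt{n_2}$. Then

$$\mathbf M=\mathbf U\,{\rm diag}\big(d/2,\gamma\sqrt d\,x_1,\dots,\gamma\sqrt d\,x_s\big)\mathbf V^\top,$$

and the first diagonal entry is the largest.

Multiplying the rows of $\mathbf U$ and $\mathbf V$ by independent signs makes their entries i.i.d. and preserves their singular values. Fix $\eta>0$. If $c_1$ is small and $r_0$ is large, all these singular values lie in $[1-\eta,1+\eta]$ with probability at least $0.99$ [19, Theorem 4.6.1]. On that event, both $\sum_{i\ge2}\sigma_i^2$ and $\|\lambda\sum x_l\mathbf u_l\mathbf v_l^\top\|_{\rm F}^2$ lie between the two values $(1\pm\eta)^4\gamma^2d\sum x_l^2$.

Let $g=\gamma^2ds(\mu_+-\mu_-)$. Then $g\asymp rd/\log^2r$ and $\gamma^2ds\mu_\pm\le64g$. Two fluctuations remain:

- The variable $\gamma^2d\sum x_l^2$ has standard deviation at most $\gamma^2d\sqrt s/K$.
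- The cross term in $Q$, namely $p\lambda\sum x_l(\mathbf 1^\top\mathbf u_l)(\mathbf 1^\top\mathbf v_l)$, is centered with standard deviation at most $\gamma\sqrt{ds}/K$.

Both standard deviations are $o(g)$ as $r\to\infty$, uniformly in $d\ge1$. Choose $\eta$, then $c_1$, and then $r_0$. Under each prior, with probability at least $0.9$, we have $\mathbf M\in\mathbf\Theta$ and

$$\Big|Q-\frac{d^2}4-\gamma^2ds\mu_\pm\Big|\le\frac g3,\qquad\Big|\sum_{i\ge2}\sigma_i^2-\gamma^2ds\mu_\pm\Big|\le\frac g3.$$

On these events the two priors separate $Q$ by at least $g/3$. They also separate $(\sum_{i\ge2}\sigma_i^2)^{1/2}$ by $\gtrsim\sqrt g$, and this quantity is a 1-Lipschitz function of the vector of singular values.

Thresholding an estimator thus gives a test between the priors. Each of its two error probabilities is at most $0.1$ plus the worst-case probability that the loss reaches a small constant times $g$. By (18), the two error probabilities sum to at least $0.9$. So the worst-case probability is at least $0.35$, which proves the lower bounds of order $rd/\log^2r$.

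**The term $rn_1p^2$.** Let all columns of $\mathbf M$ after the $r$-th be zero. Under the first prior the remaining entries equal $p/2$. Under the second they are i.i.d. uniform on $\{0,p\}$. The law of $\mathbf A$ is the same under both.

Under the first prior $Q=rn_1p^2/4$. Under the second, $Q\ge rn_1p^2/2$ with probability at least $1/2$. Hence every estimator of $Q$ errs by at least $rn_1p^2/8$, with probability at least $1/4$, under one of the priors. The same argument applies to $\sqrt Q$, which is the Euclidean norm of the vector of singular values.

Taking the larger of the two lower bounds proves Theorem 3. □

**Proof of Corollary 1.** The assumptions give $d\ge1$, $\rho\le1$ and $\varepsilon\asymp\log^{-2}r$. By Theorems 1–3, only the lower bounds for $\mathcal L_1$ and $\mathcal L_2$ remain.

By (10) and (12), an estimator of either loss yields a randomized estimator of $Q$. With probability at least $0.95$, the additional error is $\lesssim\sqrt\rho\,rd\le rd/\log^4r$. For large $r$ this is below $\psi/2$. Theorem 3 then forces an error of at least $\psi/2$ in the loss, with worst-case probability at least $1/5$. □
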